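\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Damped Polynomial Filtering for Hermitian Interior Eigenproblems:\\
A Short Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial eigensolvers approximate a spectral projector by a damped Chebyshev
expansion of a step function. Xu, Ni, Li, and Zhang gave a three-term pointwise
error bound for this expansion under exponent-$m$ Lanczos damping and adaptive
truncation. We give a shorter proof for the full range of parameters. Damping
and truncation are encoded in one scalar sequence, and the error is controlled
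by the total increase of that sequence. No estimate for the undamped series is
needed beforehand, and the third term of the bound does not arise. For
$0\le m\le1$ the sequence is unimodal, and the damped filter satisfies the same
bound as the undamped filter of equal degree.
\end{abstract}

\noindent\textbf{Key words.} Polynomial filtering, Lanczos damping, Pointwise
error bounds, Spectral projector, Interior eigenvalue problems

\section{Introduction}

Electronic structure calculations and many other simulations call for a group of
eigenpairs of a large sparse Hermitian matrix. For a Hermitian
$A\in\mathbb{C}^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the
\emph{interior eigenvalue problem} asks for all solutions of
\begin{equation}\label{eq:problem}
  Av_j=\lambda_jv_j,\qquad \lambda_j\in[a,b],
\end{equation}
where $[a,b]$ is a prescribed part of the spectral interval.

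A standard approach applies a projection method to $\rho(A)$, where the filter
$\rho$ is small at the unwanted eigenvalues \cite{Saad}. Rational filters, as in
FEAST \cite{Polizzi}, involve shifted linear systems. Polynomial filters, as in
\cite{LiEtAl}, involve only products with $A$, and their cost is proportional to
their degree. It is therefore useful to know explicitly how the accuracy depends
on the degree.

For the Chebyshev expansion of a step function, Di Napoli, Polizzi, and Saad
\cite{DPS} estimated the mean-square error. Jia and Zhang \cite{JiaZhang}
obtained pointwise bounds under Jackson damping, using the positivity of the
associated kernel. The closest work to ours is that of Xu, Ni, Li, and Zhang
\cite{XNLZ}. Their solver AdaPolySI computes exponent-$m$ Lanczos factors for a
maximal degree $k$ and truncates the damped series at an adaptively chosen degree
$N\le k$. Their main result \cite[Theorem~3.4]{XNLZ}, in the notation of
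Section~\ref{sec:prelim}, is that
\begin{equation}\label{eq:XNLZ}
  |g(\theta)-g^m_{N,k}(\theta)|\le
  \frac{d^m_{N,k}\,J(\theta)}{\pi(N+1)}
  +\frac{m\,\mathcal{C}_m\,J(\theta)}{k+1}
  +\frac{m\pi(\pi-\theta)}{3(k+1)^2}
\end{equation}
for $m>0$, $1\le N\le k$, and $\theta\in[0,\pi]$. Their proof, the only one we
know of, has two stages. A first summation by parts bounds the tails of the
series $\sum_j\sin(jx)/j$. A second one writes the damped error as a combination
of these tails, which is split into three parts that are estimated separately.

In this paper we prove \eqref{eq:XNLZ}, without its last term, in one stage and
without estimating any tail. If the filter multiplies the $j$-th Chebyshev
coefficient by $w_j$, then its error is made of sine sums with coefficients
$q_j=(1-w_j)/j$. Such a sum is controlled by the total increase of the sequence
$(q_j)$, and the increase at step $j$ is at most $(w_{j-1}-w_j)/j$. Adding these
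numbers gives the bound. The undamped estimate \cite[Theorem~3.2]{XNLZ} becomes
the special case $m=0$. For $0\le m\le1$ the total increase can be computed
exactly, which replaces the right-hand side of \eqref{eq:XNLZ} by
$J(\theta)/(\pi(N+1))$.

Two ingredients are taken from \cite{XNLZ} and are rederived below: the splitting
of the error into four sine sums, and the comparison of a sum with the integral
$\mathcal{C}_m$. Lemma~\ref{lem:sine} is a form of Abel's classical
transformation \cite[Chapter~I]{Zygmund}; the simplification comes from applying
it directly to $(q_j)$. The only result on Fourier series that we use without
proof is Dirichlet's convergence theorem.

Section~\ref{sec:prelim} defines the filter and the quantities in
\eqref{eq:XNLZ}. Section~\ref{sec:accuracy} proves the pointwise bound and then
turns to the projector and the choice of degree. Section~\ref{sec:conclusions}
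concludes.

We write $t_+=\max\{t,0\}$ for real $t$, and $\|\cdot\|_2$ for the spectral norm.
The degree $N$ is denoted by $k^{(i)}$ in \cite{XNLZ}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Filtered subspace iteration}

After an affine scaling, we assume that the spectrum of $A$ lies in $[-1,1]$ and
that $-1\le a<b\le1$. Let $s(x)$ equal $1$ on $(a,b)$, $\frac12$ at $a$ and $b$,
and $0$ elsewhere. If neither endpoint is an eigenvalue, $P=s(A)$ is the
orthogonal projector onto the eigenvectors sought in \eqref{eq:problem}. Each
step of filtered subspace iteration multiplies a block of vectors by a polynomial
approximation of $P$, orthonormalizes the result, and extracts Ritz pairs. The
polynomial should be larger in modulus at the wanted eigenvalues than at the
others \cite{Saad}.

\subsection{Polynomial filtering}

Put $\alpha=\arccos a$ and $\beta=\arccos b$, so that $0\le\beta<\alpha\le\pi$.
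The even function $g(\theta)=s(\cos\theta)$ has the Fourier partial sums
\begin{equation}\label{eq:cj}
  g_M(\theta)=\sum_{j=0}^Mc_j\cos j\theta,\qquad
  c_0=\frac{\alpha-\beta}{\pi},\qquad
  c_j=\frac{2(\sin j\alpha-\sin j\beta)}{\pi j}\quad(j\ge1).
\end{equation}
For $m\ge0$ and integers $1\le N\le k$, let
\[
  h=\frac{\pi}{k+1},\qquad
  \sigma(u)=\Bigl(\frac{\sin u}{u}\Bigr)^m\quad(0<u<\pi),\qquad \sigma(0)=1.
\]
The exponent-$m$ Lanczos factors \cite{Lanczos,XNLZ} are $d^m_{j,k}=\sigma(jh)$
for $0\le j\le k$. With $T_j$ the Chebyshev polynomials, the filter and its
trigonometric form are
\[
  \rho^m_{N,k}(x)=\sum_{j=0}^Nc_jd^m_{j,k}T_j(x),\qquad
  g^m_{N,k}(\theta)=\rho^m_{N,k}(\cos\theta)
  =\sum_{j=0}^Nc_jd^m_{j,k}\cos j\theta .
\]

The constant in \eqref{eq:XNLZ} is
\[
  \mathcal{C}_m=\int_0^\pi
  \frac{(\sin u)^{m-1}(\sin u-u\cos u)}{u^{m+2}}\,du\qquad(m>0).
\]
The integrand is positive, because $\sin u-u\cos u=\int_0^ut\sin t\,dt$. It tends
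to $\frac13$ at $0$ and is $O((\pi-u)^{m-1})$ at $\pi$, so $\mathcal{C}_m$ is
finite. Multiplied by $m$, it equals $-\sigma'(u)/u$. Thus $\sigma$ is
nonincreasing and
\begin{equation}\label{eq:Cm}
  m\,\mathcal{C}_m=\int_0^\pi\frac{-\sigma'(u)}{u}\,du .
\end{equation}
For $m=0$ we read $m\,\mathcal{C}_m$ as $0$, in agreement with \eqref{eq:Cm}.

For $\theta\in[0,\pi]$, let
\begin{equation}\label{eq:J}
  J(\theta)=\frac1{|\sin\frac{\alpha+\theta}2|}
  +\frac1{|\sin\frac{\alpha-\theta}2|}
  +\frac1{|\sin\frac{\beta+\theta}2|}
  +\frac1{|\sin\frac{\beta-\theta}2|},
\end{equation}
where the second term is omitted if $\theta=\alpha$ and the fourth if
$\theta=\beta$. This is the function defined in \cite[(3.4)]{XNLZ}. It is finite
unless $\theta=\beta=0$ or $\theta=\alpha=\pi$. In those two cases
$J(\theta)=\infty$, and the bounds are read as vacuous.

Dirichlet's theorem \cite[Chapter~II]{Zygmund} states that the Fourier series of
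a piecewise constant $2\pi$-periodic function converges at every point to the
mean of the two one-sided limits. Hence
\begin{equation}\label{eq:dirichlet}
  g_M(\theta)\to g(\theta)\quad(M\to\infty)
  \qquad\text{whenever }J(\theta)<\infty .
\end{equation}

\section{Accuracy of the filter}\label{sec:accuracy}

\subsection{The pointwise bound}

We first bound a sine sum by the total increase of its coefficients.

\begin{lemma}\label{lem:sine}
Let $q_0=0$ and $q_1,\dots,q_M\ge0$. For every real $x$,
\[
  \Bigl|\sin\frac x2\,\sum_{j=1}^Mq_j\sin jx\Bigr|
  \le\sum_{j=1}^M(q_j-q_{j-1})_+ .
\]
\end{lemma}

\begin{proof}
Put $\delta_j=q_j-q_{j-1}$. Since
$2\sin\frac x2\sin jx=\cos(j-\frac12)x-\cos(j+\frac12)x$,
\[
  2\sin\frac x2\,\sum_{j=1}^Mq_j\sin jx
  =\sum_{j=1}^M\delta_j\cos(j-\tfrac12)x-q_M\cos(M+\tfrac12)x .
\]
The modulus of the right-hand side is at most
$\sum_j|\delta_j|+q_M=\sum_j(|\delta_j|+\delta_j)=2\sum_j(\delta_j)_+$.
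\end{proof}

The next theorem is the main result. It implies \eqref{eq:XNLZ}, whose last term
is nonnegative.

\begin{theorem}\label{thm:main}
For $m\ge0$, $1\le N\le k$, and $\theta\in[0,\pi]$,
\begin{equation}\label{eq:main}
  |g(\theta)-g^m_{N,k}(\theta)|\le
  \frac{d^m_{N,k}\,J(\theta)}{\pi(N+1)}
  +\frac{m\,\mathcal{C}_m\,J(\theta)}{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $J(\theta)<\infty$. Let $w_j=\sigma(jh)$ for $0\le j\le N$ and
$w_j=0$ for $j>N$, so that $1=w_0\ge w_1\ge\dots\ge0$. Set
\[
  q_0=0,\qquad q_j=\frac{1-w_j}{j}\quad(j\ge1),\qquad
  V=\sum_{j\ge1}(q_j-q_{j-1})_+ .
\]
For $M>N$ and $S(x)=\sum_{j=1}^Mq_j\sin jx$, formula \eqref{eq:cj} gives
\[
  g_M(\theta)-g^m_{N,k}(\theta)
  =\sum_{j=1}^M(1-w_j)c_j\cos j\theta
  =\frac{S(\alpha+\theta)+S(\alpha-\theta)-S(\beta+\theta)-S(\beta-\theta)}{\pi}.
\]
A term omitted from \eqref{eq:J} corresponds to $S(0)=0$. Applying
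Lemma~\ref{lem:sine} to the other terms and letting $M\to\infty$, we obtain from
\eqref{eq:dirichlet}
\begin{equation}\label{eq:V}
  |g(\theta)-g^m_{N,k}(\theta)|\le\frac{V\,J(\theta)}{\pi}.
\end{equation}
For every $j\ge1$ we have $q_{j-1}\ge(1-w_{j-1})/j$, and so
$(q_j-q_{j-1})_+\le(w_{j-1}-w_j)/j$. Therefore
\[
  V\le\frac{w_N}{N+1}+\sum_{j=1}^N\int_{(j-1)h}^{jh}\frac{-\sigma'(u)}{j}\,du
  \le\frac{d^m_{N,k}}{N+1}+h\,m\,\mathcal{C}_m ,
\]
by \eqref{eq:Cm} and the inequality $1/j\le h/u$ for $0<u\le jh$. Since
$h=\pi/(k+1)$, this is \eqref{eq:main}.
\end{proof}

Taking $m=0$ and $N=k$ yields the undamped bound
$|g(\theta)-g_k(\theta)|\le J(\theta)/(\pi(k+1))$ of \cite[Theorem~3.2]{XNLZ}.

\begin{remark}
The last term of \eqref{eq:XNLZ} comes from a separate treatment of the index
$j=1$ in \cite{XNLZ}. That step uses the closed form of $\sum_j\sin(jx)/j$, a
Taylor estimate, and Bernoulli's inequality, the latter two to obtain
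$1-d^m_{1,k}\le mh^2/6$ \cite[(3.11)]{XNLZ}. This inequality fails for $0<m<2/5$
and large $k$, since
\[
  1-\sigma(h)=\frac{mh^2}{6}+\frac{m(2-5m)h^4}{360}+O(h^6).
\]
The proof above has no such step, so it also confirms \eqref{eq:XNLZ} for these
exponents.
\end{remark}

The pointwise bound carries over to the projector. The resulting estimate is
\cite[Theorem~3.5]{XNLZ} without the term $m\pi^2/(3(k+1)^2)$.

\begin{theorem}\label{thm:projector}
Let $J^*=\max_jJ(\arccos\lambda_j)$. For $m\ge0$ and $1\le N\le k$,
\[
  \|P-\rho^m_{N,k}(A)\|_2\le
  \frac{d^m_{N,k}\,J^*}{\pi(N+1)}+\frac{m\,\mathcal{C}_m\,J^*}{k+1}.
\]
\end{theorem}

\begin{proof}
The matrix $P-\rho^m_{N,k}(A)$ is Hermitian with eigenvalues
$g(\theta_j)-g^m_{N,k}(\theta_j)$, where $\theta_j=\arccos\lambda_j$. Apply
Theorem~\ref{thm:main} at each $\theta_j$.
\end{proof}

\subsection{Mild damping and the choice of degree}

This subsection is a supplement and is not needed for \eqref{eq:XNLZ}. It
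evaluates $V$ exactly when $m\le1$, a range that includes the classical Lanczos
factors and the value $m=\frac12$ adopted in \cite{XNLZ}.

\begin{proposition}\label{prop:mild}
For $0\le m\le1$, $1\le N\le k$, and $\theta\in[0,\pi]$,
\[
  |g(\theta)-g^m_{N,k}(\theta)|\le\frac{J(\theta)}{\pi(N+1)},\qquad
  \|P-\rho^m_{N,k}(A)\|_2\le\frac{J^*}{\pi(N+1)} .
\]
\end{proposition}

\begin{proof}
For $0<u<\pi$, let $\varphi(u)=(1-\sigma(u))/u$ and $y=1-u\cot u\ge0$. Then
$-u\sigma'(u)=my\,\sigma(u)$. Also $1+my\ge(1+y)^m$, because $0\le m\le1$. Hence
\[
  1+u^2\varphi'(u)=\sigma(u)(1+my)
  \ge\Bigl(\frac{\sin u}{u}\,(1+y)\Bigr)^m
  =\Bigl(\frac{2\sin u}{u}-\cos u\Bigr)^m\ge1,
\]
where the last step follows from
\[
  \frac{2\sin u}{u}-\cos u-1
  =2\cos^2\frac u2\,\Bigl(\frac{\tan(u/2)}{u/2}-1\Bigr)\ge0 .
\]
Thus $\varphi$ is nondecreasing. As $\varphi(u)\le1/u$, letting $u\to\pi$ shows
that $\varphi\le1/\pi$. Since $q_j=h\varphi(jh)$ for $1\le j\le N$,
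\[
  0=q_0\le q_1\le\dots\le q_N\le\frac1{k+1}\le\frac1{N+1}=q_{N+1}.
\]
From $j=N+1$ on, $q_j=1/j$ decreases. So $V=1/(N+1)$, and \eqref{eq:V} gives the
first bound. The second follows as in Theorem~\ref{thm:projector}.
\end{proof}

Suppose that $0\le m\le1$ and that neither $a$ nor $b$ is an eigenvalue of $A$.
By Proposition~\ref{prop:mild}, every degree $1\le N\le k$ with
\begin{equation}\label{eq:degree}
  N>\frac{2J^*}{\pi}-1
\end{equation}
satisfies $\|P-\rho^m_{N,k}(A)\|_2<\frac12$. The filter then exceeds $\frac12$ at
the wanted eigenvalues and has modulus below $\frac12$ at all others. The rule
\eqref{eq:degree} was derived in \cite{XNLZ} by neglecting two terms of the error
bound. For $0\le m\le1$ it is therefore rigorous as it stands.

\section{Conclusions}\label{sec:conclusions}

The error of the truncated Lanczos-damped filter is bounded by $J(\theta)/\pi$
times the total increase of the sequence $(1-w_j)/j$. A termwise estimate of this
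increase proves the bound of Xu, Ni, Li, and Zhang for every $m>0$ and
$1\le N\le k$, with one term fewer, and covers the undamped case at the same
time. For $0\le m\le1$ the increase equals $1/(N+1)$, so damping leaves the
undamped error bound and the associated degree rule unchanged.

\end{document}
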